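# A Combinatorial Dimension for Density Estimation and the Price of the Reference Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combinatorial bounds in density estimation rest on sufficient conditions of Vapnik–Chervonenkis type. We introduce a scale-sensitive dimension $V(\gamma)$ for which a converse holds. Given a class of densities with $V(\gamma)<\infty$, a reference density $g$ and $n$ i.i.d. observations, we select a member of the class that satisfies an $L_1$ oracle inequality with factor 3. The information divergence $B$ between the oracle and $g$ enters only through a term of order $V(1)\log^*B/n$, where $\log^*$ is the iterated logarithm. For some classes no estimate can avoid this term. It follows that a class can be estimated consistently, uniformly over all its reweightings and over targets whose divergence from a known reference is at most a given $B\in[4,\infty)$, if and only if its dimension is finite at every scale. Consistency then persists when $B$ is a tower of exponentials of height $o(n)$, and in general no further. For convex cones the restriction on the divergence disappears, and the dimension determines the minimax rate under the worst reweighting up to a factor $\log n$.

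**Index Terms** — Density estimation, reference density, modified histogram, Vapnik–Chervonenkis dimension, minimax risk, iterated logarithm.

**AMS Classification:** 62G07, 62C20.

## 1 Introduction

Many density estimates are built around a known *reference density* $g$. The modified histogram of Barron, Györfi and van der Meulen [1] multiplies $g$ by a step function fitted to the data. It is designed for targets $f$ whose information divergence
$$I(f,g)=\int f\log (f/g)$$
is finite. Berlinet, Biau and Rouvière [2] select its parameters by the combinatorial method of Yatracos [3] and Devroye and Lugosi [4]. In their bound, a class $\mathcal F$ of densities is measured by the shatter coefficient of
$$\mathcal D=\Big\{\{(x,z)\in\mathbb R^d\times(0,\infty):\alpha z\,p(x)>p'(x)\}:\ \alpha>0,\ p,p'\in\mathcal F\Big\}.$$

This class has a notable invariance. It does not change if all members of $\mathcal F$ are multiplied by the same positive function and renormalized. A bound in terms of $\mathcal D$ therefore holds for every reweighting of the model, just as a Vapnik–Chervonenkis bound in pattern recognition holds for every distribution of the covariates. In pattern recognition the combinatorial condition is also necessary. We ask what the necessary and sufficient condition is for densities, and how much the quality of the reference density matters.

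Many sufficient conditions are known. They involve the Yatracos class [3, 4], subgraph or ratio classes (Baraud, Birgé and Sart [5], Compton and Li [6]), metric entropy (Yang and Barron [7]), or sample compression (Ashtiani et al. [8]). Lechner and Ben-David [9] showed that no scale-free dimension characterizes the sample complexity of individual classes of distributions. For bounded functions, the distribution-free uniform law of large numbers is characterized by the fat-shattering dimension of Kearns and Schapire [10], as proved by Alon, Ben-David, Cesa-Bianchi and Haussler [11]. Our dimension is a multiplicative variant of it, in which a function may exceed its threshold only by a bounded factor.

This dimension gives the necessary and sufficient condition, uniformly over reweightings, when the divergence from the reference is bounded by a constant $B\ge4$. The main difficulty is the dependence on $B$. Since the dimension does not involve the reference at all, one might expect no dependence. This is false. The worst-case price is of order
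$$\min\Big(1,\ \frac{\text{dimension}\times\log^*B}{n}\Big).$$
Iterated logarithms are known to occur in learning under privacy constraints [12]. Here the estimate is subject to no constraint.

The paper is organized as follows. Section 2 defines the dimension and states the results. Examples are given in Section 3 and proofs in Section 4.

## 2 Main results

### 2.1 The capped dimension

Functions and measures are Borel on $\mathbb R^d$, and functions are finite and defined everywhere. Densities and integrals are taken with respect to a $\sigma$-finite *carrier* measure $\lambda$. The letters $c$ and $C$ denote positive universal constants. We write $\log^*x$ for the number of times $\log$ must be applied to $x$ to reach a value at most 1, with $\log^*\infty=\infty$.

**Definition 2.1** *Let $\mathcal H$ be a class of nonnegative functions, not all zero, and let $0<\gamma\le1$. A finite set $S\subset\mathbb R^d$ is $\gamma$-shattered if there are thresholds $t:S\to(0,\infty)$ such that, for every $A\subset S$, some $h\in\mathcal H$ and $\alpha>0$ satisfy*
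$$e^{\gamma}t\le \alpha h\le e^2t\ \text{ on }A,\qquad \alpha h\le t\ \text{ on }S\setminus A. \tag{1}$$
*The capped dimension $V(\gamma)$ of $\mathcal H$ is the supremum of the sizes of the $\gamma$-shattered sets.*

We call $A$ the *pattern* realized in (1). The function $V$ is nonincreasing and at least 1. It is unchanged when the members of the class are multiplied by individual positive constants or by a common positive function. It is at most the Vapnik–Chervonenkis dimension of $\mathcal D$: let $p'$ realize the pattern $S$, and use the points $(x,p'(x)/t(x))$.

### 2.2 Selecting a density

Let $X_1,\dots,X_n$ be independent with unknown density $f$.

**Theorem 2.1** *Let $\mathcal F$ be a class of densities, $g$ a reference density and $n\ge2$. Let $\gamma\in(0,1]$ be such that the capped dimension $V(\gamma)$ of $\mathcal F$ is finite. There is an estimate $f_n$ with values in $\mathcal F$ such that, for every density $f$,*
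$$\mathbf E\int|f_n-f|\le\inf_{p\in\mathcal F}\Big\{3\int|p-f|+C\,\frac{V(1)\log^*I(p,g)}{n}\Big\}+C\gamma+C\log n\,\sqrt{\frac{V(\gamma)}{n}}. \tag{2}$$

The estimate depends on $\mathcal F$, $g$ and $\gamma$, but needs no bound on the divergence. We make no claim about its computational cost. The factor 3 is that of the combinatorial method, and cannot in general be lowered for estimates with values in $\mathcal F$ [13]. When $\mathcal D$ has finite Vapnik–Chervonenkis dimension, the usual minimum distance estimate needs no reference density. The interest of (2) is that its weaker assumption is also necessary, as we now show.

### 2.3 Converse results

A class $\mathcal H$ and a carrier $\lambda$ define the model
$$\mathcal F_\lambda=\Big\{h\Big/\!\int h\,d\lambda:\ h\in\mathcal H,\ 0<\int h\,d\lambda<\infty\Big\}.$$
Changing $\lambda$ amounts to reweighting or truncating the model. For $0\le B\le\infty$, set
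$$R_n(\mathcal H,B)=\sup_{\lambda,g}\ \inf_{f_n}\ \sup_{f\in\mathcal F_\lambda:\ I(f,g)\le B}\mathbf E\int|f_n-f|\,d\lambda .$$
The estimate may depend on $\lambda$ and $g$ and need not belong to the model. An empty supremum is zero.

**Theorem 2.2** *If the capped dimension of $\mathcal H$ satisfies $V(\gamma)\ge Cn$, then $R_n(\mathcal H,4)\ge c\gamma$.*

The capped dimension of $\mathcal F_\lambda$ is at most that of $\mathcal H$. Theorems 2.1 and 2.2 therefore give the following characterization.

**Corollary 2.1** *For any class $\mathcal H$, the following are equivalent:*

1. *$V(\gamma)<\infty$ for every $\gamma\in(0,1]$;*
2. *$R_n(\mathcal H,4)\to0$;*
3. *$R_n(\mathcal H,B_n)\to0$ for every sequence with $\log^*B_n=o(n)$.*

Thus uniform consistency at divergence 4 implies uniform consistency at divergences as large as a tower of $o(n)$ exponentials. The next theorem shows that this height is sharp, and so is the divergence term in (2).

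**Theorem 2.3** *There is a universal constant $B_0$ with the following property. For every integer $k\ge1$, there is a class $\mathcal H_k$ of step functions on $\mathbb R$ with $V(\gamma)\le4k+1$ for all $\gamma$, such that*
$$R_n(\mathcal H_k,B)\ge c\,\min\Big(1,\frac{k\log^*B}{n}\Big)\qquad\text{for all } n\ge1,\ B\ge B_0 .$$

The targets in the proof are step functions times the reference density, as in the modified histogram. Together with Corollary 2.1, the theorem gives
$$R_n(\mathcal H_1,B_n)\to0\quad\Longleftrightarrow\quad\log^*B_n=o(n).$$
In particular, finite capped dimension does not imply $R_n(\mathcal H,\infty)\to0$. We do not characterize the case $B=\infty$ for general classes.

### 2.4 Convex classes

Under convexity the case $B=\infty$ can be settled, with nearly matching rates. Put
$$r_n=\sup_{0<\gamma\le1}\ \min\Big(\gamma,\sqrt{\frac{V(\gamma)-1}{n}}\Big).$$

**Theorem 2.4** *If the class $\mathcal F$ of Theorem 2.1 is convex, some estimate with values in $\mathcal F$ satisfies (2) without the term in $\log^*$. If $\mathcal H$ is a convex cone, then for $n\ge2$*
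$$c\,r_n\le R_n(\mathcal H,4)\le R_n(\mathcal H,\infty)\le C\,(r_n+n^{-1/2})\log n .$$
*For such a cone, $R_n(\mathcal H,\infty)\to0$ if and only if $V(\gamma)<\infty$ for every $\gamma\in(0,1]$.*

## 3 Examples

### 3.1 Univariate corrections of a reference density

Let $g$ be a positive density on $\mathbb R$, and consider densities proportional to $hg$. By invariance it suffices to study the functions $h$. Order a shattered set and group its points into consecutive pairs. Consider the pattern containing, from each pair, only a point with the larger threshold. The function realizing it changes by a factor at least $e^\gamma$ within every pair.

For step functions with at most $r$ intervals, this gives $V(\gamma)\le2r-1$. For functions whose logarithm has total variation at most $\Lambda$, it gives $V(\gamma)\le2\Lambda/\gamma+1$. In the second case the Yatracos class has infinite dimension. Nevertheless, for fixed $\Lambda$, the remainder in (2) can be made $O((\log^2n/n)^{1/3})$, uniformly in $g$.

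### 3.2 Finite classes

If $\mathcal F$ has $N$ members, take their average as $g$. Then $I(p,g)\le\log N$, so the divergence term in (2) is at most $CV(1)\log^*N/n$.

The cap in (1) can reduce the dimension drastically. For $A\subset\{1,\dots,M\}$, let
$$p_A=\frac1M\sum_{j=1}^M2^{\kappa(A,j)}\,\mathbf 1_{[j,\ j+2^{-\kappa(A,j)})}.$$
Choose the numbers $\kappa(A,j)/6$ to be distinct powers of 3, with $\kappa(A,j)>\kappa(\emptyset,j)$ exactly when $j\in A$. The Yatracos sets $\{p_A>p_\emptyset\}$ shatter $\{1,\dots,M\}$. However, $V(\gamma)\le3$ for all $\gamma$.

To see this, note that a nested family of patterns cannot shatter two points. If a shattered set lies in one unit interval, the patterns containing a point of largest threshold are nested. Otherwise, fix two of its points in different intervals $j$ and $j'$. For patterns containing both, (1) determines $\kappa(A,j)-\kappa(A,j')$, because $2^6>e^4$. This determines $A$. Only $\alpha$ remains free, so these patterns are nested.

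The remainder in (2) is thus $O(\log n/\sqrt n+\log^*M/n)$. Bounds based on cardinality or on the Yatracos dimension give $\sqrt{M/n}$.

## 4 Proofs

### 4.1 Three combinatorial lemmas

At scale $\gamma$, associate with $p\in\mathcal F$ a partial function on pairs $(x,t)$ with $t>0$. Its value is 1 if $e^\gamma t\le p(x)\le e^2t$, it is 0 if $p(x)\le t$, and it is undefined otherwise. A set of pairs is *shattered* if every assignment of zeros and ones occurs on it. The pairs of a shattered set have distinct first coordinates, so there are at most $V(\gamma)$ of them.

The first lemma and its proof are due to Alon, Hanneke, Holzman and Moran [14]. We repeat the argument to obtain the form that we need.

**Lemma 4.1** *Let $V=V(\gamma)<\infty$. On any set of at most $D$ pairs, there is a family of at most $\exp\{2V\log^2(e+eD/V)\}$ binary functions such that the partial function of each $p\in\mathcal F$ agrees, wherever it is defined, with one of them.*

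**Proof.** Number the pairs. For $\mathcal U\subset\mathcal F$, let $s(\mathcal U,i)$ count the sets shattered by $\mathcal U$ among the pairs numbered $i$ or higher. The empty set is counted when $\mathcal U\ne\emptyset$. If $\mathcal U_b$ consists of the members with value $b$ at pair $i$, then
$$s(\mathcal U,i)\ge s(\mathcal U_0,i+1)+s(\mathcal U_1,i+1).$$
Indeed, a set shattered by either subclass is shattered by $\mathcal U$, and pair $i$ can be added to a set shattered by both.

Given $p$, scan the pairs, starting from $\mathcal U=\mathcal F$. At pair $i$, predict the value $b$ maximizing $s(\mathcal U_b,i+1)$, with a fixed rule for ties. If $p$ has the opposite value, record $i$, output that value and replace $\mathcal U$ by $\mathcal U_{1-b}$. Otherwise output the prediction.

The count never increases, stays at least 1, and is at least halved at each recorded index. It starts at no more than $(e+eD/V)^V$, so at most $u=V\log_2(e+eD/V)$ indices are recorded. These indices determine the output. There are thus at most $(e+eD/u)^u$ outputs, and $u\ge V$. ■

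When $p(x)>0$, call $y_p(x)=\lfloor\log p(x)\rfloor$ the *label* of $x$ under $p$.

**Lemma 4.2** *Let $\mathcal F$ be countable, with $V=V(1)<\infty$. Let $p\in\mathcal F$, and let $\mu$ be a measure of mass at most 1 on $\{p>0\}$. Make $m$ independent draws from $\mu$, the missing mass giving a blank. For $\tau\ge1$, except with probability at most*
$$2\cdot4^{-\tau}\exp\{2V\log^2(e+2em/V)\},$$
*every $p'\in\mathcal F$ having the same labels as $p$ at all but $\tau$ or fewer nonblank draws satisfies $\mu\{p'\le e^{-2}p\}<16\tau/m$.*

**Proof.** Suppose some $p'$ violates the conclusion. By Chebyshev's inequality, an independent second sample has at least $8\tau$ points in $\{p'\le e^{-2}p\}$ with probability at least $1/2$.

Attach the threshold $e^{y_p(x)-1}$ to each nonblank point $x$ of the two samples. At scale 1, the partial function of $p'$ equals 1 where the labels agree, and 0 where $p'\le e^{-2}p$. Hence one of the binary functions of Lemma 4.1 has $Z_1\le\tau$ zeros on the first sample and $Z_2\ge8\tau$ zeros on the second.

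Swap corresponding draws of the two samples independently at random. For a fixed binary function, $\mathbf E\,2^{(Z_2-4Z_1)/2}\le1$, since $(2^{1/2}+2^{-2})/2\le1$. The preceding event therefore has probability at most $4^{-\tau}$ for this function. A union bound finishes the proof. ■

The third lemma adapts Dudley's packing argument [15].

**Lemma 4.3** *Let $V=V(\gamma)<\infty$, and let $W\ge0$ satisfy $1\le w=\int W<\infty$. There is a subset $\mathcal F[W]\subset\mathcal F$ with $\log|\mathcal F[W]|\le CV\log^2(ew/\gamma)$ such that, for each $p\in\mathcal F$, some $p'\in\mathcal F[W]$ satisfies*
$$\int_{\{p\le W\}}(p-p')_+\le4\gamma .$$

**Proof.** Let
$$E(p,p')=\{0<\gamma W/w\le p\le W,\ \ p'\le e^{-2\gamma}p\},$$
and say that $p'$ *covers* $p$ if $\int_{E(p,p')}W\le\gamma$. The required inequality then holds. The set $\{p<\gamma W/w\}$ contributes at most $\gamma$, the set $E(p,p')$ at most $\gamma$, and the rest at most $2\gamma$.

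Consider a sequence $p_1,\dots,p_J$, with $J\ge2$, in which no term covers a later one. With positive probability, $N=\lceil2(w/\gamma)\log J\rceil$ independent points of density $W/w$ meet all the sets $E(p_j,p_i)$, $i<j$. Fix such points. Attach to each point $x$ the thresholds $W(x)e^{-a\gamma}$, for integers $1\le a\le\lceil\gamma^{-1}\log(w/\gamma)\rceil+2$.

If $x\in E(p_j,p_i)$, one of its thresholds lies in $[e^{-2\gamma}p_j(x),e^{-\gamma}p_j(x)]$. At that pair, $p_j$ has value 1 and $p_i$ has value 0. The $J$ densities thus require distinct binary functions in Lemma 4.1. With $z=(\log J)/V$, we get
$$z\le2\log^2\big(e+C(w/\gamma)^3z\big),$$
so $z\le C\log^2(ew/\gamma)$. Take a sequence of maximal length as $\mathcal F[W]$. ■

### 4.2 Proof of Theorem 2.1

**Reductions.** We may assume that $\gamma\ge1/n$. We may also assume that $V(\gamma)\log^2n\le cn$ for a small $c$, since (2) is otherwise trivial. In particular $m=\lfloor n/3\rfloor\ge30$. Write $V=V(1)$.

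Averaging $g$ with an everywhere positive density increases the divergences by at most $\log2$. We then divide all densities by $g$ and take $g\lambda$ as carrier. So we assume that $\lambda$ is a probability measure and $g=1$.

Since $L_1(\lambda)$ is separable, we may replace $\mathcal F$ by the union of countable dense subsets of $\mathcal F$ and of each class $\{p\in\mathcal F:I(p,1)\le b\}$, $b\in\mathbb N$. These changes add at most $CV/n$ to the bound, which is absorbed by its last term.

Enumerate $\mathcal F$. Given a finite list $A$ of sample indices and integers $y=(y_i)_{i\in A}$, let $\rho[A,y]$ be the first member of $\mathcal F$ with label $y_i$ at $X_i$ for all $i\in A$. If there is none, let it be the first member of $\mathcal F$. Inside this notation, $y_p$ stands for $(y_p(X_i))_{i\in A}$.

For the analysis, fix $p^\circ\in\mathcal F$ with $B=I(p^\circ,1)<\infty$, and let $\mu$ have density $\min(f,p^\circ)$. Given the sample, declare each index $i$ *clean* independently with probability $\min(1,p^\circ(X_i)/f(X_i))$. With the other observations treated as blanks, the sample consists of draws from $\mu$. The estimate will use neither $p^\circ$ nor these marks.

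**Step 1: recovering the labels.** If the labels of $p^\circ$ were observed, Lemma 4.2 would apply directly. They are not observed, and their range may be enormous. We recover most of them to within $m^2$.

Call $p\in\mathcal F$ *plausible* on $S\subset\{1,\dots,m\}$ if $p(X_i)>0$ for $i\in S$ and
$$\rho[A,y_p+v](X_i)\le16^m\,p(X_i)\prod_{a\in A}(1+|v_a|)^2 \tag{3}$$
for all $i\in S$, $A\subset S\setminus\{i\}$ and $v\in\mathbb Z^A$.

**Lemma 4.4** *Suppose that $p$ and $p'$ are plausible on $S$, and that their labels differ by at most $m^2z$ on $S$, where $z\ge1$. Then their labels differ by at most $m^2$ outside a set of at most $2V\log^*z$ indices of $S$.*

**Proof.** Let $v_i=y_{p'}(X_i)-y_p(X_i)$. Call $i\in S$ *isolated* for $p'$ if
$$\rho[A,y_{p'}](X_i)\le e^{y_{p'}(X_i)-1}\qquad\text{for every }A\subset S\setminus\{i\}.$$
For any set $A$ of isolated indices, $\rho[A,y_{p'}]$ has the labels of $p'$ on $A$, and is at most these thresholds at the other isolated indices. The isolated points are therefore distinct and 1-shattered, so there are at most $V$ of them.

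If $i$ is not isolated for $p'$, then (3) for $p$ gives, for some $A$,
$$e^{y_{p'}(X_i)-1}<\rho[A,y_p+v](X_i)\le16^m(1+m^2z)^{2m}\,e^{y_p(X_i)+1}.$$
Hence $v_i\le5m+2m\log(1+m^2z)$. Now exchange $p$ and $p'$. After deleting at most $2V$ indices, we have
$$\frac{|v_i|}{m^2}\le\frac{5+4\log m+2\log(1+z)}{m}\le\max(1,\log z),$$
because $m\ge30$. Plausibility passes to subsets, so the argument can be applied $\log^*z$ times. ■

For each $S$ on which some density is plausible, let $p_S$ be the first plausible density minimizing $\max_{i\in S}|y_p(X_i)|$. Define
$$\overline W=1+e^2\sum_S\ \sum_{A\subset S}\ \sum_{v\in\mathbb Z^A,\ \|v\|_\infty\le m^2}\rho[A,y_{p_S}+v].$$
Then $\int\overline W\le1+e^23^m(2m^2+1)^m\le e^{m^2}$.

Let $S$ now be the set of clean indices in $\{1,\dots,m\}$. For any density $q$ and any $K>0$, we have $\mu\{q>Kp^\circ\}\le1/K$. Moreover, $\rho[A,y_{p^\circ}+v]$ depends only on the observations indexed by $A$. Since $\sum_{v\in\mathbb Z}(1+|v|)^{-2}\le3$, the probability that $p^\circ$ is not plausible on $S$ is at most $m4^m/16^m\le1/m$.

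Next, $\int p^\circ\log_+p^\circ\le B+1$, and therefore
$$\mu\{|\log p^\circ|>m^2(B+1)\}\le m^{-2}+e^{-m^2}\le2m^{-2}.$$
So, with probability at least $1-3/m$, the density $p^\circ$ is plausible on $S$ and its labels there are at most $m^2(B+1)+1$ in absolute value. The same is then true of $p_S$.

Apply Lemma 4.4 with $z=2B+3$. It shows that one of the densities in the sum defining $\overline W$ has the labels of $p^\circ$ at all but at most $2V\log^*(2B+3)$ clean indices. Lemma 4.2, with $\tau=2V\log^*(2B+3)+CV\log^2m$, yields
$$\mathbf E\,\mu\{p^\circ>\overline W\}\le C\,\frac{V(\log^*B+\log^2m)}{m}. \tag{4}$$

**Step 2: reducing the mass of the envelope.** Condition on the first $m$ observations and put
$$\Gamma=\{e^{-2m^2}\overline W\le p^\circ\le\overline W\}.$$
Then $\mu(\Gamma^c)\le\mu\{p^\circ>\overline W\}+e^{-m^2}$. On $\Gamma$, the label of $p^\circ$ equals $\lfloor\log\overline W\rfloor$ minus an *offset* in $\{0,\dots,2m^2\}$.

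Let $r=\lfloor\log_2m\rfloor+1$ and $s=C_1V$. The universal integer $C_1\ge32$ is chosen so that the exceptional probability in Lemma 4.2 is less than 1 for $s$ draws and $\tau=s/32$. By our reductions, $rs\le m/2$.

Consider all $r\times s$ arrays whose entries consist of an index in $\{m+1,\dots,2m\}$ and an offset. Row $a$ specifies points and labels, hence a density $\rho_a$. Associate with the array the function
$$W=e^2(\rho_1+\dots+\rho_r).$$
It has integral $e^2r$, and the number $Q$ of arrays satisfies $\log Q\le CV\log^2m$.

Call an index in $\{m+1,\dots,2m\}$ *good* if it is clean and its observation lies in $\Gamma$. Apply Lemma 4.2 to the empirical distribution of any nonempty set of good observations. It provides $s$ of them, repetitions allowed, whose labels under $p^\circ$ give a density $\rho$ with $e^2\rho>p^\circ$ on more than half of that set. Repeat this on the observations that remain. After $r$ rounds we obtain an array with $W\ge p^\circ$ at every good observation. Unneeded rows are filled arbitrarily.

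We now use the standard sample compression argument [16]. For a fixed array, at least $m/2$ observations of this block are independent of $W$. The probability that $\mu(\Gamma\cap\{p^\circ>W\})>\varepsilon$, while no good observation falls in this set, is thus at most $e^{-\varepsilon m/2}$. Take $\varepsilon=2\log(Qm)/m$ and a union bound. Together with (4), this gives
$$\mathbf E\min_W\mu\{p^\circ>W\}\le C\,\frac{V(\log^*B+\log^2m)}{m}. \tag{5}$$

**Step 3: selection.** Let $\mathcal L$ be the union of the sets $\mathcal F[W]$ of Lemma 4.3 over the $Q$ arrays. Only countably many functions $W$ can occur, so these sets can be fixed in advance and all choices are measurable. We have $\log|\mathcal L|\le CV(\gamma)\log^2n$.

For any density $p'$ and any $W$,
$$\int(f-p')_+\le\int(f-p^\circ)_++\mu\{p^\circ>W\}+\int_{\{p^\circ\le W\}}(p^\circ-p')_+ .$$
Consequently
$$\min_{p'\in\mathcal L}\int|p'-f|\le\int|p^\circ-f|+2\min_W\mu\{p^\circ>W\}+8\gamma . \tag{6}$$

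Let $f_n$ be the minimum distance estimate over $\mathcal L$, computed from $X_{2m+1},\dots,X_{3m}$. By Devroye and Lugosi [4, Chapter 6], conditionally on $\mathcal L$,
$$\mathbf E\int|f_n-f|\le3\min_{p'\in\mathcal L}\int|p'-f|+C\sqrt{\frac{\log(2|\mathcal L|)}{m}}. \tag{7}$$
Combine (5), (6) and (7). The term $V\log^2m/m$ is absorbed by the last term of (2). As $p^\circ$ was arbitrary, the theorem follows. ■

### 4.3 Proof of Theorem 2.2

Let $S$ be a $\gamma$-shattered set of size $N\ge Cn$, with thresholds $t$. Let $\lambda$ give mass $1/t(x)$ to each $x\in S$, and let $g$ be the density of the uniform law on $S$.

For each pattern $A$, put $v_A=\alpha h/t$, with $\alpha$ and $h$ as in (1), and $Z_A=\sum_Sv_A$. The model contains the law $P_A$ with masses $v_A/Z_A$.

By the Gilbert–Varshamov bound, there are at least $e^{cN}$ patterns of size $\lfloor N/2\rfloor$ such that $|A\setminus A'|\ge N/8$ for any two of them. For these patterns, $N/3\le Z_A\le e^2N$. The divergence of $P_A$ from the uniform law is therefore at most $2+\log3<4$.

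If $Z_A\le Z_{A'}$, then at each $x\in A\setminus A'$,
$$P_A(x)-P_{A'}(x)\ge\frac{e^\gamma-1}{Z_A}\ge\frac{\gamma}{e^2N}.$$
The laws are thus $c\gamma$-separated in $L_1$. Under the uniform prior, the mutual information between the pattern and the sample is at most $4n$. Fano's inequality gives the result when $C$ is large enough. ■

### 4.4 Proof of Theorem 2.3

We build a family in which two points, together with the ratio of the density values there, reveal the function on all unit intervals to the left of the rightmost point. This keeps the dimension bounded. Without the density values, each observation uncovers only one of $L$ layers of information.

**Construction.** Fix $L\ge1$ and $M=2(L+1)^2$. A *tower* consists of $M$ disjoint half-open unit intervals, called positions $1,\dots,M$. Its parameter is a family of binary strings $a_{j,\ell}$, one for each position $j$ and each *layer* $\ell=0,\dots,L$. Strings of layer $\ell$ have length $b_\ell$, where $b_0=1$.

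Define the lengths inductively. Given $b_{\ell-1}$, consider each position $j$ and each possible value $u$ of $(a_{i,\ell-1})_{i<j}$. Assign to them a code $\kappa_\ell(j,u)=6\cdot3^\iota$, where $\iota$ is the first positive integer not yet used in any layer. Let $b_\ell$ be the largest code assigned.

For $\ell\ge1$, let $\bar a_{j,\ell}$ consist of the first $\kappa_\ell\big(j,(a_{i,\ell-1})_{i<j}\big)$ digits of $a_{j,\ell}$. By concatenation, form the word
$$w_j=a_{1,L}\cdots a_{j-1,L}\ \ \bar a_{j,L}\,\bar a_{j,L-1}\cdots\bar a_{j,1}\ \ a_{j,0}.$$
It depends only on strings at positions $i\le j$. On position $j$, let $h$ equal $2^{|w_j|}$ on the dyadic subinterval with address $w_j$, and zero elsewhere. Thus $h$ has Lebesgue integral 1 on each position.

Take $k$ disjoint towers with separate parameters, and one more unit interval $J_0$ on which $h=1$. Set $h=0$ elsewhere. This defines a finite class $\mathcal H_{k,L}$. Use disjoint intervals for different values of $L$, and put $\mathcal H_k=\bigcup_L\mathcal H_{k,L}$.

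**The dimension.** Some member of the class is positive on the whole of a shattered set. That set therefore lies in the intervals of a single $\mathcal H_{k,L}$, and all nonempty patterns are realized within that class. It has at most one point in $J_0$. We show that it has at most four points in each tower.

Let $j$ be the highest position of the tower that it meets, and let $x$ be a point of largest threshold there. On position $j$, a pattern containing $x$ is the trace of a dyadic interval containing $x$. These intervals are nested, so position $j$ holds at most two points.

Suppose there is also a point $x'$ at a position $j'<j$, and consider the patterns containing both $x$ and $x'$. By (1),
$$e^{-2}\,\frac{t(x)}{t(x')}\le2^{|w_j|-|w_{j'}|}\le e^2\,\frac{t(x)}{t(x')}.$$
Up to a constant not depending on the parameter, $|w_j|-|w_{j'}|$ is 6 times a signed sum of distinct powers of 3. Since $2^6>e^4$, this sum is the same for all these patterns.

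By uniqueness of balanced ternary expansions, the sum determines all the codes used at position $j$. It thus determines $a_{i,\ell}$ for $i<j$ and $\ell<L$. The first digits of $x$ determine $a_{i,L}$ for $i<j$. Hence $h$ is determined on all positions below $j$. Only $\alpha$ can vary there, so the traces of these patterns on the lower positions are nested. There is at most one lower point besides $x'$. This proves $V(\gamma)\le4k+1$.

**The divergence.** Put $\sigma=\min(1,kL/(4n))$. Let $\lambda$ be the probability measure that spreads mass $\sigma/(kM)$ uniformly on each position and mass $1-\sigma$ uniformly on $J_0$. Every $h\in\mathcal H_{k,L}$ is a density with respect to $\lambda$. Taking $\lambda$ itself as the reference law, we have
$$I(h,1)\le\max_j|w_j|\le(M+L)b_L+1 .$$
At most $b_{\ell-1}+M2^{Mb_{\ell-1}}$ codes are assigned in layers up to $\ell$. Hence
$$\log^*\max(b_\ell,M)\le\log^*\max(b_{\ell-1},M)+C,$$
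and $\log^*I(h,1)\le CL$. For finite $B\ge B_0$, we can therefore choose $L\ge c\log^*B$ so that all these divergences are at most $B$.

**The risk.** Let all digits of all strings be independent fair bits. The unit intervals in which the observations fall are independent of these parameters.

Fix a tower and a position $j$ in it. Let $G$ be the event that the tower receives at most $L$ observations, at distinct positions, none of them $j$. The expected number of observations in the tower is at most $L/4$, so
$$\mathbf P(G^c)\le\frac14+\frac{(L+1)^2}{2M}=\frac12 .$$
Condition on an allocation of the observations to unit intervals for which $G$ holds. Let $j_1>\dots>j_r$ be the occupied positions above $j$, so that $r\le L$. Let $\xi_q$ be the binary expansion of the observation within position $j_q$. It consists of $w_{j_q}$ followed by independent fair bits.

*Claim.* For $1\le q\le r$, the conditional law of $(\xi_1,\dots,\xi_q)$, given all strings at positions below $j_q$, depends only on those in layers $\ell\ge L-q+1$.

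We argue by induction, conditioning on the strings at positions below $j_q$. Split $\xi_q$ into two parts.

- The initial part consists of the prefix $a_{1,L}\cdots a_{j_q-1,L}$ and the segments $\bar a_{j_q,\ell}$ with $\ell\ge L-q+2$. It involves only layers $\ell\ge L-q+2$ at position $j_q$, and layers $\ell\ge L-q+1$ at lower positions.
- The remainder consists of initial segments of the strings $a_{j_q,\ell}$ with $\ell\le L-q+1$, followed by fair bits. The lengths of these segments are fixed by the conditioning.

By the induction hypothesis, which is void for $q=1$, the law of $(\xi_1,\dots,\xi_{q-1})$ given the strings at positions up to $j_q$ involves only layers $\ell\ge L-q+2$. The strings used in the remainder are therefore independent of this vector and of the initial part jointly. Whatever the segment lengths, the remainder is a sequence of fair bits independent of both. This proves the claim.

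Since $r\le L$, the conditional law of the observations above $j$, given the strings at positions up to $j$, does not involve $a_{j,0}$. The other observations do not involve $a_{j,0}$ either. Nor does the word obtained from $w_j$ by deleting its last digit. Given this word and the whole sample, $a_{j,0}$ is thus a fair bit.

Its two values give restrictions of $h$ to position $j$ at $L_1(\lambda)$ distance $2\sigma/(kM)$. Any estimate therefore has conditional expected error at least $\sigma/(kM)$ on this position. Multiplying by $\mathbf P(G)$ and summing over the $kM$ positions, we obtain
$$R_n(\mathcal H_k,B)\ge\frac\sigma2\ge c\,\min\Big(1,\frac{k\log^*B}{n}\Big).$$
The case $B=\infty$ follows by monotonicity. ■

### 4.5 Proof of Theorem 2.4

A convex class of finite dimension has an approximate envelope that does not depend on the data. The proof is a disjointification argument in the manner of Rosenthal [17].

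**Lemma 4.5** *Let $\mathcal F$ be a convex class of densities with $V=V(1)<\infty$, and let $0<\varepsilon<1$. There is a function $W\ge0$ with $1\le\int W\le CV^4/\varepsilon^3$ such that $\int_{\{p>W\}}p\le\varepsilon$ for all $p\in\mathcal F$.*

**Proof.** Put $s=V+1$, $J=\lceil2es^2/\varepsilon\rceil$ and $K=2J/\varepsilon$. As long as possible, choose $p_1,p_2,\dots$ in $\mathcal F$ such that
$$\int_{E_j}p_j>\varepsilon,\qquad\text{where } E_j=\Big\{p_j>K\sum_{i<j}p_i\Big\}.$$
If fewer than $J$ densities are chosen, $W=K\sum_ip_i$ has the required properties.

Suppose that $p_1,\dots,p_J$ are chosen. For $l>j$, we have $\int_{E_l}p_j\le1/K$. The disjoint sets $E_j'=E_j\setminus\bigcup_{j<l\le J}E_l$ thus satisfy $\int_{E_j'}p_j>\varepsilon/2$.

The matrix with entries $\int_{E_j'}p_i$ has row sums at most 1. By averaging, some set $T$ of $s$ indices has off-diagonal sum at most $s^2/J\le\varepsilon/(2e)$. For each $j\in T$, there is then a point $x_j\in E_j'$ with
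$$\sum_{i\in T\setminus\{j\}}p_i(x_j)<p_j(x_j)/e .$$
Take the thresholds $t(x_j)=p_j(x_j)/e$. For nonempty $A\subset T$, the function $\sum_{i\in A}p_i$ is a multiple of a member of $\mathcal F$, and it realizes the pattern $\{x_j:j\in A\}$ at scale 1. The empty pattern is realized with a small $\alpha$. So $V+1$ points are 1-shattered, a contradiction. ■

**Upper bounds.** As before, assume that $\gamma\ge1/n$ and $V(\gamma)\le n$. Apply Lemma 4.5 with $\varepsilon=1/n$, and then Lemma 4.3. We obtain a subset of $\mathcal F$ of log-cardinality at most $CV(\gamma)\log^2n$ that approximates every member of $\mathcal F$ within $8\gamma+2/n$ in $L_1$. Inequality (7) proves the first assertion.

If $\mathcal H$ is a convex cone, each $\mathcal F_\lambda$ is convex. Hence, for every $\gamma\in(0,1]$,
$$R_n(\mathcal H,\infty)\le C\gamma+C\log n\sqrt{V(\gamma)/n}.$$
Together with Theorem 2.2, this proves the stated equivalence. If $r_n<\gamma\le1$, then $V(\gamma)\le1+nr_n^2$. Letting $\gamma$ decrease to $r_n$ gives the upper bound on the risk, which is trivial when $r_n=1$.

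**Lower bound.** Let $S$ be a $\gamma$-shattered set of size $2q$, and define $\lambda$, $g$ and $v_A$ as in Section 4.3. The convex hull of the vectors $v_A$ contains the box $[1,e^\gamma]^S$. Otherwise, some $b$ in the box and some $\theta\in\mathbb R^S$ would satisfy $\theta\cdot b>\theta\cdot v_A$ for all $A$, which fails for $A=\{\theta>0\}$.

Group $S$ into $q$ pairs and put $\varepsilon=\frac13\min(\gamma,\sqrt{q/n})$. Since $(1+\varepsilon)/(1-\varepsilon)\le e^\gamma$, the model contains the $2^q$ laws that give masses $(1+\varepsilon)/(2q)$ and $(1-\varepsilon)/(2q)$, in either order, to the points of each pair. Their divergence from the uniform law is at most $\log2$.

Two of these laws differing on one pair are at $L_1$ distance $2\varepsilon/q$, and their divergence is at most $3\varepsilon^2/q\le1/(3n)$. Assouad's lemma [4, Chapter 15] gives $R_n(\mathcal H,4)\ge c\varepsilon$. We may take $q=\lfloor V(\gamma)/2\rfloor\ge(V(\gamma)-1)/2$, or $q$ arbitrarily large if $V(\gamma)=\infty$. The supremum over $\gamma$ gives $R_n(\mathcal H,4)\ge c\,r_n$. ■
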